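# Minimax sample complexity of remaining useful life prediction under condition-based censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Operators replace equipment that looks unhealthy, so field records for remaining useful life (RUL) prediction are censored informatively. We determine what such records are worth for an arbitrary Markov degradation process. The coverage assumption is that, in every state, at least a fraction $q$ of the units that would reach it are kept in service. Given $n$ units, known replacement probabilities, and $e^p$ candidate predictors of which the best has squared error $\alpha$, the minimax excess risk is
$$
\min\Big\{1,\; e^{\Theta(1/q)}\frac pn+\alpha^{1-q}\Big(\frac pn\Big)^{q}\Big\}
$$
up to absolute constants. Three conclusions follow. First, for an arbitrary predictor class the rate is $(p/n)^q$, so censoring changes the exponent of the learning curve. Second, a class containing the true RUL function recovers the rate $p/n$, but at an unavoidable price exponential in $1/q$. Third, a physics model of the same size costs only $1/q$ and needs no knowledge of the replacement rule. Without that knowledge, even two candidate RUL functions can be indistinguishable. The upper bounds do not depend on the trajectory length, the number of sensors or the noise distribution.

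## 1. Introduction

RUL predictors are usually trained on units that were run to failure. Maintained fleets produce different data, because a unit with alarming readings is likely to be removed before it fails. Planning a prognostic study therefore requires an answer to the following question: *how many maintained units are needed to learn how long an unmaintained unit would last?*

Le and Nguyen [1] recently proposed a sample complexity framework for RUL prediction, centred on the rate $p/n$ for $n$ complete trajectories and model complexity $p$. In that framework physics helps by reducing $p$, and censoring multiplies $n$ by an efficiency factor. Their factor measures state estimation under Gaussian noise. They leave open informative censoring, general noise, and the cost of predicting the failure time itself from censored records.

We treat these three issues together and ask:

1. *Fundamental rates:* What is the optimal learning curve under condition-based censoring?
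2. *Misspecification:* How does it depend on the accuracy of the predictor class?
3. *Physics:* Does a model of the dynamics offer more than a reduction of $p$?

The contributions are summarised in Table 1.

1. A minimax law covering all sample sizes, coverage levels and degrees of misspecification (Theorem 1).
2. Two estimators that attain it (Theorems 2 and 3). Both rest on a tail bound for censoring weights that follows from state coverage alone (Lemma 1).
3. Matching lower bounds (Theorem 4), and an impossibility result for unknown replacement rules (Proposition 1).
4. The optimal rate for physics models (Theorem 5), which shows an exponential advantage at equal $p$.

**Table 1.** Minimax excess risk, truncated at one.

| Prior knowledge | Replacement rule | Risk |
|---|---|---|
| The dynamics are among $e^p$ candidates | known or unknown | $p/(qn)$ |
| The RUL function is among $e^p$ candidates | known | $e^{\Theta(1/q)}p/n$ |
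| None; compete with $e^p$ predictors | known | $(p/n)^q$ |
| The RUL function is one of two candidates | unknown, $q$ a small constant | constant |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the theorems and proofs. Section 5 evaluates the bounds, Section 6 draws practical consequences, and Section 7 concludes.

## 2. Related Work

### 2.1 RUL Prediction From Censored Data

Yan et al. [2] treat RUL as a value function and train on partial records by temporal-difference learning. They point out that computable training targets do not guarantee consistency under arbitrary censoring.

The standard correction in survival analysis is inverse probability of censoring weighting [3], with learning bounds in [4]. Its usual positivity condition bounds the survival probability of *every path* away from zero. We bound only its average over the paths that lead to a given state.

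### 2.2 Off-Policy Evaluation

Our problem is the evaluation of the policy "never replace", with concentrability coefficient $1/q$. Existing positive results use estimable nuisance functions or occupancy ratios [6, 7], or a stronger form of coverage [8]. In general decision processes, concentrability and a correct value class do not give polynomial sample complexity [9].

The closest result is that of Jia et al. [10]. They prove a lower bound exponential in the horizon for trajectory data, with concentrability polynomial in the horizon. We show that under known censoring the horizon disappears, and we identify the dependence on concentrability and misspecification.

Slow polynomial rates for a scalar policy value arise under partial observation with mixing [11], and under unbounded state density ratios [12]. Here the state is observed, the ratio is bounded, and no mixing is assumed.

### 2.3 Model-Based Learning and Proof Techniques

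Model-based methods are known to have polynomial dependence on coverage [13], including nearly horizon-free guarantees [14]. Theorem 5 is a version of this principle for censoring, and serves as the benchmark for our separation.

We use progressive mixtures [15], Q-aggregation [16], $\rho$-estimation [17] and Assouad's method [18]. Pairwise comparison of value functions comes from [8], and partial weighting completed by a fitted value appears in [19]. Hiding information in a large state space follows [5, 9, 10]. Lemma 1 is a Markov analogue of the sharp reverse Hölder inequality for $A_1$ weights [20].

## 3. Problem Formulation

### 3.1 Degradation Model and Censored Data

An unmaintained unit follows a Markov chain $X_0,\dots,X_B$ on a standard Borel space. Failure is an absorbing state $\dagger$, reached at an age $T\in\{1,\dots,B\}$. Every other state records the age. This covers discretely inspected Wiener, gamma and multivariate degradation processes with a capped life.

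A unit in state $x$ is kept in service with probability $k(x)\in(0,1]$ and is otherwise replaced. Set $k(\dagger)=1$ and
$$
G_t=\prod_{s\le t}k(X_s),\qquad G_{-1}=1,\qquad S(u)=\min\{t:G_t<u\}\wedge T .
$$
If $U$ is uniform on $(0,1)$ and independent of the chain, the unit leaves service at age $S=S(U)$. Its *record* is $(X_0,\dots,X_S)$. The data are $n$ independent records.

Given the record, $U$ is uniform on $(G_S,G_{S-1}]$ for a replaced unit and on $(0,G_S]$ for a failed unit. A learner who knows $k$ can sample from this law. We may therefore treat $U$ as observed, and then $S(u)$ is observed for every $u\ge U$.

### 3.2 Hypothesis Class and Loss Function

The normalised RUL is $R_t=(T-t)/B$, and $r(x)=\mathbb E[R_t\mid X_t=x]$, with $r(\dagger)=0$. A *predictor* is a measurable function with values in $[0,1-t/B]$ at age $t$ that vanishes at $\dagger$. Define
$$
\mathcal R(h)=\mathbb E\frac1B\sum_{t<T}(h(X_t)-R_t)^2,\qquad
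\|\phi\|^2=\mathbb E\frac1B\sum_{t<T}\phi(X_t)^2,\qquad
\|\phi\|_S^2=\mathbb E\,\phi(X_S)^2 .
$$
Then $\mathcal R(h)=\mathcal R(r)+\|h-r\|^2$. We average with $1/B$, where [1] uses $1/T$, so that the optimal predictor is the mean residual life. The process $(t\wedge T)/B+r(X_t)$ is a martingale.

The hypothesis class $\mathcal H$ is a set of predictors with $\log|\mathcal H|\le p$, where $p\ge1$. The *excess risk* of a learner $\hat h$ is $\mathbb E\mathcal R(\hat h)-\min_{\mathcal H}\mathcal R$. The output $\hat h$ need not belong to $\mathcal H$.

### 3.3 Standing Assumptions

**Assumption 1 (State Coverage).** For some $q\in(0,1)$ and all $t$, on the event $\{t<T\}$,
$$
\mathbb P(S>t\mid X_t)=\mathbb E[G_t\mid X_t]\ge q .
$$

**Assumption 2 (Class Accuracy).** Some $h^\circ\in\mathcal H$ satisfies $\|h^\circ-r\|^2\le\alpha$ and $\|h^\circ-r\|_S^2\le\alpha$.

Assumption 1 implies that each unit is seen to fail with probability at least $q$. Assumption 2 always holds with $\alpha=1$, and it holds with $\alpha=0$ when $r\in\mathcal H$.

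**Definition 1 (Minimax Excess Risk).** Fix $B$, the state space, $k$ and $\mathcal H$. Take the infimum over learners of the largest excess risk among chains satisfying Assumptions 1 and 2. Let $\mathcal E(n,p,q,\alpha)$ be the supremum of this value over the fixed objects.

Throughout, $\theta=q/(1-q)$. The letters $c,C$ denote positive absolute constants, and $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

## 4. Main Theoretical Results

### 4.1 The Minimax Law

**Theorem 1 (Price of Condition-Based Censoring).** For all $n,p\ge1$, $q\in(0,1)$ and $\alpha\in[0,1]$,
$$
c\min\Big\{1,\;e^{c/q}\frac pn+\alpha^{1-q}\Big(\frac pn\Big)^q\Big\}
\le\mathcal E(n,p,q,\alpha)\le
C\min\Big\{1,\;e^{5/q}\frac pn+\alpha^{1-q}\Big(\frac pn\Big)^q\Big\}.
$$
Moreover, $c(p/n)^q\le\mathcal E(n,p,q,1)\le3(p/n)^q$ whenever $n\ge p$.

*Proof.* Excess risks are at most one, so the upper bounds follow from Theorems 2 and 3 below. The lower bounds follow from Theorem 4(i)–(ii), since $\mathcal E$ is nondecreasing in $\alpha$. When $\alpha<p/n$, the term containing $\alpha$ is at most $p/n$ and part (ii) suffices. ∎

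**Remark 1.** An infinite class can be replaced by a $1/n$-net in the supremum norm, so the upper bounds hold with $p$ equal to the logarithm of the net size. The classes in the lower bounds have pseudo-dimension at most $p$.

### 4.2 Consequences of State Coverage

Assumption 1 allows $G_t$ to be arbitrarily small on individual paths. The Markov property limits how often this happens.

**Lemma 1 (Tail of the Censoring Weights).** Let $g\in(0,1]$. On $\{t<T\}$,
$$
\mathbb E[(1-G_t/g)_+\mid X_t]\le(1-q)g^\theta,\qquad
\mathbb P(G_t<g\mid X_t)\le e\,g^\theta. \tag{1}
$$
For every bounded $\phi$ with $\phi(\dagger)=0$,
$$
\int_0^g\mathbb E\,\phi(X_{S(u)})^2\,\frac{du}{u}\le\frac{\min\{1,e g^\theta\}}{q}\,\|\phi\|_S^2. \tag{2}
$$

*Proof. Step 1 (A scalar inequality).* For $q\le u\le z\le1$,
$$
1-u/z\le z^\theta(1-u). \tag{3}
$$
Indeed, $z^{-\theta}(1-u/z)$ has derivative $z^{-\theta-2}((\theta+1)u-\theta z)$, which is nonnegative because $(\theta+1)q=\theta$.

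*Step 2 (Induction on age).* Let $u_t=\mathbb E[G_t\mid X_t]$. We show that
$$
\mathbb E[(1-G_t/g)_+\mid X_t]\le g^\theta(1-u_t)\quad\text{for all }g\in(0,1].
$$
At $t=-1$ both sides vanish. For the inductive step write $k=k(X_t)$, and note that $q\le u_t\le k$.

If $g>k$, the left side equals $1-u_t/g$, and (3) applies with $z=g$.

If $g\le k$, apply the induction hypothesis at level $g/k$. Given $X_{t-1}$, the variables $G_{t-1}$ and $X_t$ are independent. The left side is therefore at most
$$
(g/k)^\theta\,\mathbb E[1-u_{t-1}\mid X_t]=(g/k)^\theta(1-u_t/k),
$$
and (3) applies with $z=k$. This proves the first part of (1).

For $g\le q$, that part at level $g/q$ and Markov's inequality give $\mathbb P(G_t<g\mid X_t)\le(g/q)^\theta$. The same bound is trivial for $g>q$. Finally, $q^{-\theta}=(1+1/\theta)^\theta\le e$.

*Step 3 (States at replacement).* For $t<T$, we have $S(u)=t$ exactly when $G_t<u\le G_{t-1}$. Put $o_t=1/k(X_t)-1$. This interval has length $o_tG_t$, and its measure under $du/u$ is at most $o_t$. Hence
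$$
\|\phi\|_S^2=\mathbb E\sum_{t<T}\phi(X_t)^2o_tG_t\ge q\,\mathbb E\sum_{t<T}\phi(X_t)^2o_t .
$$
The left side of (2) is at most $\mathbb E\sum_{t<T}\phi(X_t)^2o_t\mathbf 1\{G_t<g\}$. Condition on $X_t$ and use (1). ∎

We also need a standard form of Bernstein's inequality. A bar denotes an average over the sample.

**Lemma 2 (Uniform Deviation).** Consider at most $e^{2p}$ statistics $Z_a$ of one unit, with $|Z_a|\le M$ and $\mathbb EZ_a^2\le Mv_a$. For $\eta\in(0,1]$ there is a random $\zeta\ge0$ with $\mathbb E\zeta\le CMp/(\eta n)$ such that
$$
|\bar Z_a-\mathbb EZ_a|\le\eta v_a+\zeta\quad\text{for all }a .
$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, each variable $\exp\{(n\eta/M)(\pm(\bar Z_a-\mathbb EZ_a)-\eta v_a)\}$ has mean at most one. The smallest admissible $\zeta$ thus satisfies $\mathbb Ee^{n\eta\zeta/M}\le1+2e^{2p}$. Apply Jensen's inequality. ∎

### 4.3 Sample Complexity for Arbitrary Predictor Classes

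**Theorem 2 (Distribution-Free Rate).** Under Assumption 1, some learner has excess risk at most $(2p/(qn))^q$. Thus $n\ge(2p/q)\,\varepsilon^{-1/q}$ units suffice for excess risk $\varepsilon$.

*Proof. Step 1 (Thinning).* Keep the $N\sim\mathrm{Bin}(n,g)$ units with $U\le g$. Their underlying paths have the original law, because $U$ is independent of the chain. Define
$$
\ell(h)=\mathbf 1\{S=T\}\frac1B\sum_{t<T}(h(X_t)-R_t)^2,\qquad \mathcal L(h)=\mathbb E[\ell(h)\mid U\le g].
$$
For every predictor $h$,
$$
0\le\mathcal R(h)-\mathcal L(h)\le\mathbb P(S<T\mid U\le g)=\mathbb E(1-G_T/g)_+\le(1-q)g^\theta .
$$
The last step applies (1) and the Markov property on each event $\{T=t+1\}$.

*Step 2 (Aggregation).* We use the progressive mixture [15]. Let $h_j$ average $\mathcal H$ with weights proportional to $\exp(-\frac12\sum_{i\le j}\ell_i(h))$, and let $W_j$ be the sum of these weights. Let $\hat h$ be the mean of $h_0,\dots,h_N$.

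The loss is a squared Euclidean distance bounded by one, so $e^{-\ell/2}$ is concave on predictors. Hence $\ell_{j+1}(h_j)\le-2\log(W_{j+1}/W_j)$. Sum over $j\le N$, using one extra independent unit, and take expectations:
$$
\mathbb E[\mathcal L(\hat h)\mid N]\le\min_{\mathcal H}\mathcal L+\frac{2p}{N+1}.
$$
Since $\mathbb E(N+1)^{-1}\le1/(gn)$, the excess risk is at most $2p/(gn)+(1-q)g^\theta$.

*Step 3 (Tuning).* Let $\varepsilon=(2p/(qn))^q$, which we may assume is at most one. With $g=\varepsilon^{1/\theta}$, the two terms equal $q\varepsilon$ and $(1-q)\varepsilon$. ∎

### 4.4 Fast Rates for Nearly Correct Classes

An accurate class can supply labels for censored units. The difficulty is to find a member that is accurate in the states where units are replaced. We test each candidate against its own later prediction, and we measure the look-ahead in accumulated censoring hazard rather than in time. By (2), a look-ahead longer than $1/q$ contracts the error.

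**Theorem 3 (Rate Under Bounded Misspecification).** Under Assumptions 1 and 2, some learner has excess risk at most
$$
C\Big(e^{5/q}\frac pn+\alpha^{1-q}\Big(\frac pn\Big)^q\Big).
$$
If $\alpha=0$, the bound $Cq^{-3}e^{1/q}p/n$ is also attainable.

*Proof.* We may assume $n\ge2$. Split the sample into two nearly equal halves.

*Step 1 (Contraction).* Fix $L>1/q$ and put $\chi=1-(Lq)^{-1/2}$. Let $(U_1,U_2)$ be independent of the chain, with density $1/(Lu_2)$ on $\{0<u_2\le u_1\le\min(1,u_2e^L)\}$. Then $U_1$ is uniform, and $U_2$ has density at most $1/(Lu_2)$. By (2) with $g=1$,
$$
\mathbb E\,\psi(X_{S(U_2)})^2\le\|\psi\|_S^2/(Lq).
$$
Define the bilinear form
$$
\mathfrak B(\phi,\psi)=\mathbb E\big[\phi(X_{S(U_1)})\big(\psi(X_{S(U_1)})-\psi(X_{S(U_2)})\big)\big].
$$
The Cauchy–Schwarz inequality gives
$$
\mathfrak B(\phi,\phi)\ge\chi\|\phi\|_S^2,\qquad|\mathfrak B(\phi,\psi)|\le2\|\phi\|_S\|\psi\|_S. \tag{4}
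$$

*Step 2 (Pairwise tests).* Put $m_f(u)=S(u)/B+f(X_{S(u)})\in[0,1]$. For $f,f'\in\mathcal H$, define the observable statistic
$$
Z_{f,f'}=\frac1{LU}\int_U^{\min(1,Ue^L)}(f-f')(X_{S(u)})\,\big(m_f(u)-m_f(U)\big)\,du-\frac\chi4(f-f')(X_S)^2 .
$$
Write $d=\|f-f'\|_S$. For $u_2\le u_1$, optional stopping shows that $m_r(u_1)-m_r(u_2)$ has mean zero given the path up to $S(u_1)$. Therefore
$$
\mathbb EZ_{f,f'}=\mathfrak B(f-f',f-r)-\chi d^2/4 .
$$
The weight $du/(LU)$ has total mass at most $e^L$. By Cauchy–Schwarz and the uniformity of $U_1$, we get $|Z_{f,f'}|\le3e^L$ and $\mathbb EZ_{f,f'}^2\le3e^Ld^2$.

On the first half of the sample, let $\hat f$ minimise $\max_{f'}\bar Z_{f,f'}$. Apply Lemma 2 with $\eta=\chi/8$. By (4),
$$
\max_{f'}\bar Z_{h^\circ,f'}\le\sup_{d\ge0}\big(2d\sqrt\alpha-\chi d^2/8\big)+\zeta=8\alpha/\chi+\zeta .
$$
With $d=\|\hat f-h^\circ\|_S$, we also have
$$
\bar Z_{\hat f,h^\circ}\ge\tfrac58\chi d^2-2d\sqrt\alpha-\zeta\ge\tfrac12\chi d^2-8\alpha/\chi-\zeta .
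$$
Comparing the two bounds yields
$$
\mathbb E\|\hat f-r\|_S^2\le C\chi^{-2}\big(\alpha+e^Lp/n\big). \tag{5}
$$

*Step 3 (Regression on completed labels).* Condition on $\hat f$ and use the second half. Let $\omega\le M$ be a probability density on $(0,1)$. For one unit define
$$
Y_t=\frac{S-t}B+\hat f(X_S)\in[0,1]\quad(t<S),\qquad
\langle a,a'\rangle=\frac{\omega(U)}B\sum_{t<S}a_ta'_t ,
$$
where functions are evaluated at $X_t$. Subscripts $n$ and $\omega$ denote the sample average and the expectation of this inner product.

Following [16], choose a probability vector $\pi$ on $\mathcal H$ that minimises
$$
\Big\|\sum_h\pi_hh-Y\Big\|_n^2+\sum_h\pi_h\|h-Y\|_n^2 ,
$$
and output $\hat h=\sum_h\pi_hh$.

Let $h^*$ minimise $\mathcal R$ over $\mathcal H$, so that $\|h^*-r\|^2\le\alpha$. Put $\phi_h=h-h^*$ and $\hat\phi=\hat h-h^*$. First-order optimality in the direction of $h^*$ reads
$$
\sum_{h,h'}\pi_h\pi_{h'}\bar Z'_{h,h'}\le0,\qquad
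Z'_{h,h'}=\big\langle\phi_h,\ \phi_{h'}+2(h^*-Y)+\tfrac12\phi_h\big\rangle .
$$
Here $|Z'_{h,h'}|\le13M$ and $\mathbb E(Z'_{h,h'})^2\le13M\|\phi_h\|_\omega^2$. Apply Lemma 2 with $\eta=1/4$, and use $\sum_h\pi_h\|\phi_h\|_\omega^2\ge\|\hat\phi\|_\omega^2$. This gives
$$
\|\hat\phi\|_\omega^2+2\langle\hat\phi,h^*-Y\rangle_\omega\le\zeta'-\tfrac14\|\hat\phi\|_\omega^2,\qquad\mathbb E\zeta'\le CMp/n .
$$
By optional stopping, replacing $Y_t$ by $r(X_t)+(\hat f-r)(X_S)$ leaves the population inner product unchanged. Let $A=\mathbb E[\omega(U)(\hat f-r)(X_S)^2]$. The term involving $\hat f-r$ contributes at most $2\|\hat\phi\|_\omega\sqrt A$, so
$$
\|\hat h-r\|_\omega^2-\|h^*-r\|_\omega^2\le\zeta'+8A-\tfrac18\|\hat\phi\|_\omega^2. \tag{6}
$$

*Step 4 (Tuning).* Take $L=4/q$, so that $\chi=1/2$. Take
$$
\omega(u)=\frac qu\,\mathbf 1\{ge^{-1/q}\le u\le g\},\qquad M=\frac{e^{1/q}}g,\qquad\kappa=e\,g^\theta .
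$$
By (2), $A\le\kappa\|\hat f-r\|_S^2$. For $u\le g$, we have $S(u)>t$ on $\{t<T,\ G_t\ge g\}$. Hence (1) gives $(1-\kappa)\|\phi\|^2\le\|\phi\|_\omega^2\le\|\phi\|^2$ for every $\phi$. Since $\|\hat h-r\|^2\le2\alpha+2\|\hat\phi\|^2$, inequality (6) implies
$$
\mathcal R(\hat h)-\mathcal R(h^*)\le\zeta'+8A+2\kappa\alpha+\Big(2\kappa-\frac{1-\kappa}8\Big)\|\hat\phi\|^2 .
$$
Set $x=e^{1/q}p/n$, $\alpha'=\alpha+e^{5/q}p/n$ and $g=(x/\alpha')^{1-q}$. Then $\kappa\le e^{-3}<1/17$, so the last term is nonpositive. By (5), the excess risk is at most
$$
C\big(x/g+g^\theta\alpha'\big)=2eC\,(\alpha')^{1-q}(p/n)^q .
$$
The first claim follows from subadditivity of $z\mapsto z^{1-q}$.

For $\alpha=0$, take instead $L=1+1/q$ and $\omega\equiv1$. Then $\chi\ge q/4$, $A=\|\hat f-r\|_S^2$ and $\|\phi\|_\omega^2\ge q\|\phi\|^2$. Inequalities (5) and (6) give the second claim. ∎

### 4.5 Minimax Lower Bounds

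**Theorem 4 (Both Terms Are Necessary).**

(i) If $\alpha\ge p/n$, then $\mathcal E(n,p,q,\alpha)\ge c\,\alpha^{1-q}(p/n)^q$.

(ii) $\mathcal E(n,p,q,0)\ge c\min\{1,\ e^{1/(800q)}p/n\}$.

(iii) $\mathcal E(n,p,q,0)\ge c\,q\,(5/4)^{1/q}p/n$ once $n/p$ exceeds a threshold depending only on $q$.

The examples have finite state spaces and satisfy Assumption 2 in the essential supremum norm. Parts (i) and (ii) need only $B=O(\log^2(en)+q^{-2})$.

We first reduce these bounds to pairs of chains. Let $B=4b$. A *design* is a pair of finite chains, indexed by $v=\pm$, that have a common $k$ and satisfy Assumption 1. Their states have the form $(y,\sigma)$, where the *visible part* $y$ shows age and failure, and $\sigma$ is a *hidden bit*. Unless stated otherwise, $k$ depends only on $y$. Let $r_v$ be the RUL function of chain $v$, and let $h_v(y)$ be its conditional mean given $y$.

**Lemma 3 (Reduction to a Design).** Suppose that a design has the following properties.

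(a) $|h_v-r_v|^2\le\alpha$ on all states of positive probability.

(b) In both chains, with probability at least $\rho$, the unit spends ages $0,\dots,b-1$ in a fixed sequence of states on which $|h_+-h_-|\ge\beta$.

(c) The two laws of the visible record satisfy $\mathrm{Hel}^2\le\tau$.

Then $\mathcal E(n,p,q,\alpha)\ge c\rho\beta^2\min\{1,p/(n\tau)\}$.

The proof is in Appendix A. It encodes the hidden bit so that the chain is fully observed but the learner cannot read the bit.

*Proof of Theorem 4. Step 1 (Common structure).* Units wait with $k=1$ until age $b$. The constructions below occupy fewer than $b$ further steps. Each unit then takes a *lottery*: it either fails at age $2b$, or wins and lives until age $B$. A state of age $t<2b$ with winning probability $z$ has RUL $(2b-t)/B+z/2$.

We describe the unmaintained chain by unnormalised masses. Call $\mathbb E[G_t\mid X_t=x]$ the *coverage* of $x$. It equals $k(x)$ times the mass-weighted average coverage of the flows entering $x$. In particular, a state with $k=1$ preserves Assumption 1.

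A *lane* of capacity $M$ and parameters $(J,\lambda)$ is a path of $J$ states at consecutive ages, each with
$$
k=\frac{1+q\lambda}{1+\lambda}.
$$
*Arrivals*, of mass at most $M$ and coverage at least $q$, enter its first state. *Newcomers*, who have so far waited with $k=1$, join its $j$th state with mass $q\lambda(1+q\lambda)^{j-1}M$. A lane state does not record when the unit joined.

By induction, the rest of the flow into the $j$th state has mass at most $(1+q\lambda)^{j-1}M$ and coverage at least $q$. That state therefore has coverage at least $k(q+q\lambda)/(1+q\lambda)=q$. The newcomers have total mass $\gamma M$, where
$$
1+\gamma=(1+q\lambda)^J,\qquad k^J=(1+\gamma)(1+\lambda)^{-J}. \tag{7}
$$
Thus a lane can censor almost all arrivals while every state remains covered. Outside lanes, $k=1$.

*Step 2 (Proof of (i)).* Use two lanes of capacity one that differ only in the hidden bit. Let $\delta=\sqrt\alpha$. Units of one lane win the lottery with probability $(1+\delta)/2$, and units of the other with probability $(1-\delta)/2$. An initial cohort of mass one arrives in the lane with winning probability $(1+v\delta)/2$. Each newcomer chooses a lane by a fair coin on joining.

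Property (a) holds. Property (b) holds with $\rho=1/(1+2\gamma)$ and $\beta=\delta/2$. The visible record of a newcomer has the same law for both values of $v$. Only survivors of the initial cohort are informative, so by (7),
$$
\mathrm{Hel}^2=\rho k^J\big(1-\sqrt{1-\delta^2}\big)\le\alpha(1+\lambda)^{-J}.
$$
Put $\ell=1+\log(n\alpha/p)$, $J=\lceil\ell^2\rceil$ and $\lambda=e^{\ell/J}-1$. Then (c) holds with $\tau=p/n$. Also $J\lambda\le\ell+\ell^2/J\le\ell+1$, so
$$
\rho\ge\tfrac12e^{-qJ\lambda}\ge\tfrac12e^{-2}\big(p/(n\alpha)\big)^q .
$$
Lemma 3 gives (i).

*Step 3 (Two competing RUL functions).* For (ii), the RUL must not depend on the hidden bit. Introduce *live nodes* $y=(i,j)$ with $i,j\ge1$, and *terminal nodes* $[z]$ with $z\in[0,1]$. Set
$$
F_+(i,j)=1-2^{-i-1},\qquad F_-(i,j)=2^{-j-1},\qquad F_\pm([z])=z .
$$
For a live node $y$, define
$$
y^+=\begin{cases}(i,j-1),&j\ge2,\\ [F_+(y)],&j=1,\end{cases}\qquad
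y^-=\begin{cases}(i-1,j),&i\ge2,\\ [F_-(y)],&i=1.\end{cases}
$$
The move $y\to y^v$ preserves $F_v$ and brings the other function closer to it.

Let the kernel $Q$ choose with equal probability between two random moves. The first goes to $y^+$ or $(i,j+1)$, with probabilities that preserve the mean of $F_-$. The second goes to $y^-$ or $(i+1,j)$, and preserves the mean of $F_+$. Both functions are then martingales under $Q$.

In the first move, $y^+$ has probability $1/3$ if $j\ge2$, and $1/(8F_+(y)-1)\ge1/7$ if $j=1$. The second move is symmetric. Hence, for each $v$,
$$
Q(y,\cdot)=\tfrac1{14}\,\delta_{y^v}+\tfrac{13}{14}\,Q_v(y,\cdot), \tag{8}
$$
where $Q_v$ is a probability kernel that preserves the mean of $F_v$.

Let $V(i,j)=2^{i+j-2}$ and $V([z])=0$. Then $V(y^v)\le V(y)/2$, and no move more than doubles $V$.

*Step 4 (Proof of (ii)).* Take $\lambda=1$ and $J=\lfloor1/(225q)\rfloor$, so that $\gamma\le e^{1/225}-1\le1/224$. The design has stages $s=0,\dots,J-1$, each of $J$ steps. An initial cohort of mass one arrives at node $(1,1)$ in stage $0$. Let $M_s^v(y)$ be the mass arriving at live node $y$ in stage $s$ under $v$, and put $M_s=M_s^++M_s^-$.

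For each $(s,y)$, use two lanes that differ only in the hidden bit.

- Lane 0 has capacity $M_s(y)$, receives all arrivals, and exits to $y^v$.
- Lane 1 has capacity $13M_s(y)$, receives no arrivals, and exits according to $Q_v(y,\cdot)$.

A waiting newcomer displays its node and joining age. On joining, it takes lane 0 with probability $1/14$. The newcomer masses do not depend on $v$. A unit that reaches a terminal node $y$, or leaves the last stage for node $y$, waits there and takes a lottery with winning probability $F_v(y)$.

By backward induction, every state attached to node $y$ has winning probability $F_v(y)$, whatever its hidden bit. So (a) holds with $\alpha=0$.

By (8), the flow leaving $(s,y)$ is $M_s^v(y)\delta_{y^v}+14\gamma M_s(y)Q(y,\cdot)$. Put $\Phi_s=\sum_yM_s(y)V(y)$. Summing over $v$ gives
$$
\Phi_0=2,\qquad\Phi_{s+1}\le(\tfrac12+56\gamma)\Phi_s\le\tfrac34\Phi_s .
$$
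The total mass is at most $1+14\gamma\sum_s\Phi_s\le3/2$. So (b) holds with $\rho=2/3$ and $\beta=1/4$.

Censoring is the same in both lanes. By (8), a surviving newcomer leaves its first lane according to $Q$ under both values of $v$. The visible records can therefore be coupled to agree except in two cases:

- The unit survives the first lane that it enters as an arrival. This has probability at most $k^J$.
- The unit is at a live node after the last stage. This has probability at most $\Phi_J$.

Squared Hellinger distance is at most total variation, so (c) holds with $\tau=4(3/4)^J$. Since $\log(4/3)/225>1/800$, Lemma 3 gives (ii).

Part (iii) is proved in Appendix B. ∎

A small change to this construction shows that Theorems 2 and 3 need information about $k$.

**Proposition 1 (Unknown Replacement Rule).** Let $q\le1/2500$, and suppose that the learner is not told $k$. For every $n$, there is a problem with $B=O(\log(en))$, $|\mathcal H|=2$ and $\alpha=0$ whose minimax excess risk is at least $c$.

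*Proof.* Use the nodes above, with $N$ stages of one step each. At $(s,y)$, add newcomers of mass $M_s(y)/8$. Every unit entering $(s,y)$ draws hidden bit 1 with probability $1/20$. A unit with bit 1 has $k=1$ and moves according to $Q_v$. A unit with bit 0 has $k=1/247$ and moves to $y^v$.

Every coverage is at least $1/(9\cdot247)>q$. Moreover,
$$
\Phi_{s+1}\le\tfrac54\big(\tfrac{19}{40}+\tfrac1{10}\big)\Phi_s\le\tfrac34\Phi_s ,
$$
so the total mass is at most two.

Among retained units, bit 0 has probability $1/14$. By (8), every visible move has law $Q$ under both values of $v$. Hence (a)–(c) hold with $\alpha=0$, $\rho=1/2$, $\beta=1/4$ and $\tau=2(3/4)^N$. Choose $N$ so that $\tau\le1/n$. The proof of Lemma 3, with $p=1$, applies unchanged because $k$ is not revealed. ∎

### 4.6 Physics-Informed Sample Complexity

A *physics class* is a set $\mathcal K$ of at most $e^p$ transition kernels for the model of Section 3.1. We assume that these kernels and the true kernel $K^*$ have densities with respect to a common reference kernel.

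Each $K\in\mathcal K$ determines an RUL function $r_K$. Let $\Delta$ be the smallest squared Hellinger distance between the laws of a complete trajectory under $K^*$ and under some $K\in\mathcal K$, both started from the true initial law.

**Theorem 5 (Linear Price for Physics Models).** Allow the replacement rule to be unknown and to depend on the whole observed past, subject to $\mathbb P(S>t\mid X_t)\ge q$ on $\{t<T\}$. Some estimator $\hat K$ satisfies
$$
\mathbb E\|r_{\hat K}-r\|^2\le\frac Cq\Big(\Delta+\frac pn\Big).
$$
For some physics class, every learner has worst-case error at least $c\min\{1,p/(qn)\}$, even with $\Delta=0$ and a known rule.

*Proof. Step 1 (Estimating the record law).* Let $d_K$ be the squared Hellinger distance between the record laws under $K$ and $K^*$. By data processing, some $K^\circ\in\mathcal K$ has $d_{K^\circ}\le\Delta$. The density of a record is $\Lambda_K=\prod_{t<S}K(X_t,X_{t+1})$ times a factor that does not involve $K$. Put
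$$
Z_{K,K'}=\frac{\sqrt{\Lambda_{K'}}-\sqrt{\Lambda_K}}{\sqrt{\Lambda_{K'}}+\sqrt{\Lambda_K}},\qquad 0/0=0 .
$$
Baraud and Birgé [17, Proposition 3] prove, for an arbitrary true law and any two candidate densities, that
$$
\mathbb EZ_{K,K'}\le4d_K-\tfrac38d_{K'},\qquad\mathbb EZ_{K,K'}^2\le3\sqrt2\,(d_K+d_{K'}).
$$
Lemma 2 with $\eta=1/8$ gives $\bar Z_{K,K'}\le5d_K-d_{K'}/4+\zeta$. Let $\hat K$ minimise $\max_{K'}\bar Z_{K,K'}$. By antisymmetry,
$$
d_{\hat K}/4-5\Delta-\zeta\le\bar Z_{\hat K,K^\circ}\le\max_{K'}\bar Z_{K^\circ,K'}\le5\Delta+\zeta .
$$
Thus $\mathbb Ed_{\hat K}\le C(\Delta+p/n)$. It remains to show that $\|r_K-r\|^2\le360\,d_K/q$ for each fixed $K$.

*Step 2 (Observed transition errors).* Let $a_t=\mathrm{Hel}^2(K(X_t,\cdot),K^*(X_t,\cdot))$. Put $A=1\wedge\sum_{t<S}a_t$ and $\Lambda=\Lambda_K/\Lambda_{K^*}$. Since $(1-a)e^a\le1$, successive conditioning gives
$$
\mathbb E\big[\sqrt\Lambda\,e^{\sum_{t<S}a_t}\big]\le1 .
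$$
Hence $\mathbb E[\sqrt\Lambda A]\le1-\mathbb E\sqrt\Lambda=d_K$. Also $\mathbb P(\sqrt\Lambda<1/2)\le4\mathbb E(1-\sqrt\Lambda)^2\le8d_K$. Together these give $\mathbb EA\le10d_K$.

*Step 3 (Removing the censoring).* For $t<T$, let
$$
\delta_t=\Big(1\wedge\sum_{t\le s<T}a_s\Big)-\Big(1\wedge\sum_{t<s<T}a_s\Big),
$$
and set $\delta_t=0$ otherwise. Then $0\le\delta_t\le a_t$ and $\sum_{t<S}\delta_t\le A$. Given $X_t$, the variable $\delta_t$ depends only on the future, so it is independent of $\{S>t\}$. Therefore
$$
q\,\mathbb E\Big[1\wedge\sum_{t<T}a_t\Big]=q\sum_t\mathbb E\delta_t\le\mathbb E\sum_{t<S}\delta_t\le10d_K. \tag{9}
$$

*Step 4 (From transitions to RUL).* Start the true chain at a state $x$ of age $t_0$, and let $D(x)=\mathbb E_x[1\wedge\sum_{t_0\le t<T}a_t]$. The process $m_t=(t\wedge T)/B+r_K(X_t)$ lies in $[0,1]$ and is a martingale under $K$. Let $\mu_t$ and $v_t$ be the conditional mean and variance of $m_{t+1}$ under $K^*$.

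Integrate $m_{t+1}-\mu_t$ against the identity
$$
K-K^*=2\sqrt{K^*}\big(\sqrt K-\sqrt{K^*}\big)+\big(\sqrt K-\sqrt{K^*}\big)^2 .
$$
For $\eta\in(0,1]$, this gives
$$
|m_t-\mu_t|\le2\sqrt{2a_tv_t}+2a_t\le\eta v_t+4a_t/\eta .
$$
The function $\psi(z)=z-\eta z^2$ is 1-Lipschitz on $[0,1]$. The conditional mean of $\psi(m_{t+1})$ equals $\psi(\mu_t)-\eta v_t$, and so it is at most $\psi(m_t)+4a_t/\eta$.

Stop at the first $t$ with $\sum_{t_0\le s\le t}a_s>1$, or at $T$. Stopping before $T$ has probability at most $D(x)$. It follows that
$$
r(x)-r_K(x)=\mathbb E_xm_T-m_{t_0}\le\eta+4D(x)/\eta+D(x).
$$
The same argument applies to $1-m_t$. Letting $\eta\to\sqrt{D(x)}$ gives $(r-r_K)(x)^2\le36D(x)$. Average over states and use (9).

*Step 5 (Lower bound).* Take a design without hidden bits, with $k=q$ at age $0$, $k=1$ afterwards, and winning probability $(1+v)/2$. It has $\rho=1$, $\beta=1/2$ and $\tau=q$. Step 1 of Appendix A turns it into at most $e^p$ chains with the stated lower bound. Their kernels form the physics class. ∎

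## 5. Numerical Illustration

The following numbers evaluate the formulas above. No experiments are involved.

Table 2 compares two ways of guaranteeing a failure fraction $q$. In the first, units are assigned at random, at installation, to run to failure. Step 2 of the proof of Theorem 2 then gives excess risk at most $2p/(qn)$. In the second, replacement is condition-based with coverage $q$.

**Table 2.** Sufficient values of $n/p$ for excess risk $\varepsilon=0.01$ with an arbitrary class.

| $q$ | Random assignment, $2/(q\varepsilon)$ | Condition-based, $(2/q)\varepsilon^{-1/q}$ | Condition-based cost of halving $\varepsilon$ |
|---|---|---|---|
| 0.9 | 223 | 371 | $2.2\times$ |
| 0.5 | 400 | $4\times10^4$ | $4\times$ |
| 0.25 | 800 | $8\times10^8$ | $16\times$ |
| 0.1 | 2000 | $2\times10^{21}$ | $1024\times$ |

A single lane shows the mechanism. With $q=1/2$, $\lambda=1$ and $J=10$, every lane state has coverage exactly $1/2$. Yet only $(3/4)^{10}\approx5.6\%$ of the initial cohort is seen at the end. Theorem 4 shows that, in the worst case, no learner can substitute the newcomers' outcomes for the missing ones.

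## 6. Discussion

### 6.1 Practical Guidelines

*Guideline 1 (Look beyond failure counts).* The same guaranteed number $qn$ of failures can give risk of order $p/(qn)$ or of order $(p/n)^q$, depending on how the failing units were selected.

*Guideline 2 (Randomise early).* A run-to-failure group chosen at installation preserves the rate $1/n$ for every predictor class.

*Guideline 3 (Model the dynamics).* With complete data, $e^p$ candidate kernels and $e^p$ candidate RUL functions have the same worst-case value. Under condition-based censoring their values differ exponentially in $1/q$.

*Guideline 4 (Record replacement probabilities).* Without them, even a correct predictor class may be of no use.

### 6.2 Limitations and Extensions

The rates are worst-case. The lower bounds use irregular state encodings and have small constants, so smooth low-dimensional fleets can be much easier.

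For a correct class and large $n/p$, Theorems 3 and 4(iii) place the price of censoring between $(5/4)^{1/q}$ and $e^{1/q}$, up to powers of $q$. The exact base remains open.

The estimators enumerate the class, and those of Theorems 2 and 3 are tuned using $q$ or $(q,\alpha)$. We do not treat efficient computation, adaptation, or estimated replacement probabilities. Deterministic replacement thresholds that hide a region completely have $q=0$ and require extrapolation assumptions.

## 7. Conclusion

Under condition-based censoring, no constant efficiency factor describes the value of a censored fleet for general predictor classes. State coverage $q$ sets the exponent of the minimax rate $(p/n)^q$. A correct RUL class restores the rate $p/n$ at a price exponential in $1/q$, and Theorem 1 gives the transition between these two cases. A model of the degradation dynamics reduces the price to $1/q$, an advantage of physics that model size alone does not explain.

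## Appendix A. Proof of Lemma 3

*Step 1 (Learners that see only visible parts).* Let $m=\lfloor p\rfloor$ and $w=\min\{1,m/(2n\tau)\}$. For $\mathbf v\in\{\pm\}^m$, build a chain as follows. For each $i\le m$, with probability $w/m$ the unit carries the visible label $i$ and follows chain $v_i$. Otherwise it carries a dummy label, is never replaced, and lives until $B$.

Let $h_{\mathbf v}$ be the mean RUL given the visible state. The class $\mathcal H=\{h_{\mathbf v}\}$ has at most $2^m\le e^p$ members and satisfies Assumption 2. A possibly randomised learner that trains on visible records and predicts from visible states has excess risk at least $\mathbb E\|\hat h-h_{\mathbf v}\|^2$.

Let $P$ and $P'$ be the laws of the visible data for two vectors that differ only in coordinate $i$. Their affinity is at least $(1-w\tau/m)^n\ge1/2$. For two target values at distance at least $\beta$, every estimate has average squared error at least
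$$
\frac{\beta^2}2\sum\frac{PP'}{P+P'}\ge\frac{\beta^2}4\Big(\sum\sqrt{PP'}\Big)^2\ge\frac{\beta^2}{16}.
$$
Sum over the $m$ labels and the $b$ ages in (b). For uniform $\mathbf v$, the average excess risk is at least $w\rho\beta^2/64$.

*Step 2 (Encoding the hidden bit).* Fix a table of bits $\xi_{t,\nu}$ for $t<B$ and $\nu\le N$. At each age before failure, draw a fresh uniform tag $\nu$. Replace the state $(y,\sigma)$ by $(y,\nu,\sigma\oplus\xi_{t,\nu})$.

For each table, this is a fully observed Markov chain. Its coverage, its class accuracy and the risks of members of $\mathcal H$ are unchanged. The class $\mathcal H$ does not depend on the table, and neither does $k$ when $k$ is a function of $y$.

Draw the table uniformly at random. Consider the $n$ training units together with one independent test unit. Except with probability at most $B(n+1)^2/N$, their tags are distinct at every age. On that event the encoded bits are independent fair coins, independent of the tags, the underlying paths and the censoring.

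Up to a total variation error that vanishes as $N\to\infty$, any learner therefore acts as a randomised learner of Step 1. The test loss is at most one, so taking $N$ large proves the lemma. ∎

## Appendix B. Proof of Theorem 4(iii)

Put $\gamma=(1-q)/4$ and choose $\lambda$ so that $(1+q\lambda)^J=1+\gamma$. As $J\to\infty$, (7) gives $k^J\to(1+\gamma)^{1-1/q}$. Since $(1-q/5)^{1/q}\ge4/5$, we can fix $J$ with $k^J\le2(4/5)^{1/q}$.

Use stages $s=0,\dots,N-1$, and set $\delta_s=1/(2^{N-s+2}-2)$ for $s\le N$. Then
$$
\delta_N=\tfrac12,\qquad(1-2\delta_s)\delta_{s+1}=2\delta_s,\qquad2^{s-N-2}\le\delta_s\le2^{s-N-1}.
$$
Stage $s$ has two visibly identical lanes of capacity $\gamma^s$, and newcomers choose between them by a fair coin. An initial cohort of mass one arrives at stage $0$.

- Lane 0 receives all arrivals. It exits to $[1]$ with probability $\frac12+v\delta_s$, and otherwise to $[0]$.
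- Lane 1 exits to $[(1-v)/2]$ with probability $2\delta_s$, and otherwise to stage $s+1$.

A unit at $[z]$ wins the lottery with probability $z$. A unit that reaches stage $N$ wins with probability $(1+v)/2$.

The mass arriving at stage $s$ is at most $\gamma^s$, and the total mass is at most two. By backward induction, both lanes of stage $s$ have winning probability $\frac12+v\delta_s$. So (a) and (b) hold with $\alpha=0$, $\rho=1/2$ and $\beta=2^{-N-2}$.

A newcomer exits to each of $[0]$ and $[1]$ with probability $\frac12(\frac12+\delta_s)$, for both values of $v$. Only surviving arrivals and units that reach stage $N$ are informative. Hence
$$
\mathrm{Hel}^2\le\sum_{s<N}4\gamma^sk^J\delta_s^2+\gamma^N\le4^{-N}\big(k^J/q+(1-q)^N\big).
$$
For large $N$, depending only on $q$, property (c) holds with $\tau=3\cdot4^{-N}(4/5)^{1/q}/q$. Lemma 3 gives the claim for $n/p\ge1/\tau$. ∎
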